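# Limit Laws of the Sample Means of Nonstationary Markov Chains

Claude

*Autonomous unpublished manuscript*

We ask what can replace the law of large numbers for a finite nonstationary Markov chain. Suppose that the sample means of a bounded function of an $n$-state chain converge in distribution as $t\to+\infty$. Nothing is assumed about the transition probabilities. We prove that the limit law is obtained from a Fuchsian system in Okubo form with at most $n$ finite singular points, all real. In particular, it has at most $n$ atoms, and it has an analytic density outside $n$ points. Conversely, every compactly supported distribution obtained from such a system agrees, on an open interval containing its support, with a multiple of some derivative of a limit density. These distributions therefore form the smallest linear space which contains all limit laws and is closed under differentiation. Finally, we construct a four-state chain whose limit law is none of the Markovian stick-breaking laws produced by transition rates $G/t$, however many states these are allowed.

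**KEY WORDS:** Nonstationary Markov chains; sample means; occupation laws; stick-breaking laws; Fuchsian systems.

## 1. INTRODUCTION

This paper concerns the sample means of a finite nonstationary Markov chain when they are not consistent estimators. They may still converge in distribution, and we ask what the limit can be. The chain depends on infinitely many free parameters, so one might expect the limit to be arbitrary. We find instead that convergence alone forces the limit to satisfy a linear differential system of a very special form.

In his study of the annealing algorithm, Gidas$^{(11)}$ pointed out that a nonstationary chain may have "phase transitions" as $t\to+\infty$, and that the law of large numbers may then fail. He gave conditions for consistency of the sample means, and examined their bias and variance. Gantert$^{(10)}$ showed that consistency fails for a two-state chain which switches with probability $c/t$. Dietz and Sethuraman$^{(7)}$ found the limit laws for the transition matrices $I+G/t$, where $G$ is a generator. Their work was extended in Refs. 3 and 9, and the limits were identified as stick-breaking laws in Ref. 6. These laws are also stationary laws of randomly switched flows, whose densities are studied in Refs. 2, 3, and 12.

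All of these results start from a hypothesis on the transition probabilities and deduce a limit. Classifications of *all possible* limits are classical for time-homogeneous transitions. Examples are the theorems of Darling and Kac$^{(5)}$ and Lamperti$^{(14)}$ on occupation times, and that of Dobrushin$^{(8)}$ on arrays of two-state chains. A different inverse problem, that of recovering a homogeneous chain from its occupation law, is treated in Ref. 18. We know of no published result restricting the limit law for an arbitrary function of an arbitrary finite nonstationary chain.

Let $\{X^{(t)}\}$, $t=0,1,2,\dots$, be a Markov chain with $n$ states, with an arbitrary initial distribution and arbitrary one-step transition matrices $P(t)$. Let $f_t$ be functions of the state with values in a fixed interval $[a,b]$, and put

$$S_t=\sum_{s=1}^t f_s(X^{(s)}),\qquad Y^{(t)}=S_t/t \tag{1.1}$$

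The case of most interest is $f_t=f$. If $Y^{(t)}$ converges in distribution to $\mu$ as $t\to+\infty$, we call $\mu$ a *limit law*.

It is essential that the whole sequence converge. To see this, take two states with $f=1$ and $f=0$, and times $t_k$ with $t_{k+1}/t_k\to+\infty$. Put the chain in the first state just after $t_k$, and let it move once to the second state, at a random time of prescribed law. In this way every law on $[0,1]$ arises as the limit of $Y^{(t_k)}$.

The known limit laws can be described as follows. Let $\xi_s$, $s\in\mathbb R$, be a stationary, time-homogeneous, finite Markov chain with generator $G$ and marginal distribution $\pi$. Let $V=\operatorname{diag}(v_i)$ be real. We call the law of

$$Y=\int_0^{\infty}e^{-s}\,v_{\xi_{-s}}\,ds \tag{1.2}$$

a *stick-breaking law*. We allow $G$ to be reducible. Under time shifts, $Y$ evolves by $dY/ds=v_{\xi_s}-Y$. Stationarity therefore shows that the row vector of measures $\psi_i=P(Y\in\cdot\,,\ \xi_0=i)$ satisfies

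$$\frac{d}{dy}\big[\psi\,(V-y)\big]=\psi\,G \tag{1.3}$$

in the sense of distributions. For any compactly supported solution of (1.3), the moment vectors $m_j=\int y^j\psi(dy)$ satisfy

$$m_0G=0,\qquad m_j\,(j-G)=j\,m_{j-1}V\quad(j\geqslant1) \tag{1.4}$$

We shall use Theorem 1.3 of Ref. 7 in the following form. *If the off-diagonal entries of $G$ are positive, $P(t)=I+G/t$ for all large $t$, and $f(i)=v_i$, then $Y^{(t)}$ converges in distribution to the law with moments $m_j\mathbf 1$, where $m_0=\pi$ and $m_j$ is given by (1.4).* Here $\mathbf 1$ is the column of ones. The limit is thus the law of (1.2).

We address three questions:

(i) What restrictions does a limit law obey when nothing is known about $P(t)$?

(ii) To what extent are these the only restrictions?

(iii) Is every limit law a stick-breaking law, perhaps on a larger state space?

The answers involve the system (1.3) with the generator replaced by an arbitrary matrix. We call $\nu$ an *Okubo distribution* if $\nu=\psi c$, where $c$ is a real column vector and $\psi$ is a row vector of real, compactly supported distributions on $\mathbb R$ satisfying

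$$\frac{d}{dy}\big[\psi\,(V-y)\big]=\psi A \tag{1.5}$$

with $A$ a real square matrix and $V$ a real diagonal matrix. Equation (1.5) is Okubo's normal form$^{(17)}$ of a Fuchsian system. Its finite singular points are the diagonal entries of $V$.

Our main result answers question (i).

**Theorem 1.1.** Suppose that the sample means (1.1) of an $n$-state chain converge in distribution to $\mu$. Then:

(1) $\mu$ is an Okubo distribution. The system (1.5) can be chosen so that the set $E$ of diagonal entries of $V$ lies in $[a,b]$ and has at most $n$ points.

(2) The atoms of $\mu$ lie in $E$, and on each component of $\mathbb R\setminus E$ the law $\mu$ has a real-analytic density. This density continues analytically along every path in $\mathbb C\setminus E$, and has at most regular singularities at the points of $E$ and at infinity.

(3) The Laplace transform $\Phi(z)=\int e^{zy}\mu(dy)$ satisfies an equation

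$$\sum_{j=0}^n a_j(z)\,\Phi^{(j)}(z)=0 \tag{1.6}$$

where the $a_j$ are polynomials of degree at most $n(n+1)/2$, not all zero.

This theorem is proven in Sections 2 and 3. It applies in particular to the annealing algorithm with any schedule, monotone or not, and with any acceptance rule.

By part (3), the limit laws of $n$-state chains lie in a family with finitely many real parameters. By part (2), a limit law has no singular continuous part. Part (2) also excludes the exponential, Gaussian, and Cauchy densities restricted to an interval. The first two grow too fast in the upper half-plane, and the third has a pole there. The bound $n$ on the size of $E$ is attained by a chain that never moves.

The next result concerns question (ii).

**Theorem 1.2.** Let $\nu$ be an Okubo distribution, and let $J$ be a bounded open interval containing the diagonal entries of $V$ in (1.5). Let $x_K$ be the $K$th primitive of $\nu$ which vanishes to the left of the support of $\nu$. Then for every sufficiently large $K$ there is a $\delta>0$ such that

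$$\big[1+\delta\,x_K(y)\big]\,1_J(y)\,dy \tag{1.7}$$

is, after normalization, a limit law. It is the limit law of a fixed function of a finite chain with $P(t)=I+G/t$ for large $t$.

**Corollary 1.1.** The Okubo distributions form the smallest linear space of distributions which contains all limit laws and is closed under differentiation. Every limit law agrees, on an open interval containing its support, with a positive multiple of a derivative of some order of a stick-breaking density.

These statements are proven in Section 4. One might hope that the derivative in the corollary is unnecessary. Our last result shows that it is needed, so the answer to question (iii) is negative.

**Theorem 1.3.** There is a four-state chain with $P(t)=I+O(1/t)$ for which the fraction of time spent in one of the states converges in distribution to the law $\mu$ on $[0,1]$ with moments

$$\int y^k\mu(dy)=\prod_{l=1}^{k}\left[1+\frac{8}{9l}+\frac{l}{9(l^2+1)}\right]^{-1} \tag{1.8}$$

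This law is not a stick-breaking law for any finite generator $G$ and any $V$.

The chain is given in the Appendix. Its rates oscillate periodically in $\log t$, but the process which records whether it is in the distinguished state does not reveal the phase of the oscillation.

Theorems 1.1 and 1.2 characterize the limit laws up to linear combinations and differentiation. We do not determine which Okubo probability measures are themselves limit laws. Our proof bounds the number of singular points in (1.5), but not the size of the system. We do not know whether the number four in Theorem 1.3 is minimal.

## 2. SCALING LIMITS OF NONSTATIONARY FINITE MARKOV CHAINS

In this section we establish the estimate on which Theorem 1.1 rests, and deduce part (3). Throughout Sections 2 and 3 we assume that $Y^{(t)}$ converges in distribution to $\mu$. After an affine change of the $f_t$, we may take $[a,b]=[-1,1]$.

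Fix a free ultrafilter on the positive integers. All limits in $N$ below are taken along it. They exist because the measures concerned have mass at most one and lie on a bounded interval. The ultrafilter allows us to treat all real times at once. For real $t>0$ and $\lambda>1$, put

$$\phi_i(t,z)=\lim_N E\left\{\exp\Big(z\frac{S_{[Nt]}}{Nt}\Big);\ X^{([Nt])}=i\right\} \tag{2.1}$$

$$M_{ij}(t,\lambda;z)=\lim_N E\left\{\exp\Big(z\frac{S_{[N\lambda t]}-S_{[Nt]}}{Nt}\Big);\ X^{([N\lambda t])}=j\ \Big|\ X^{([Nt])}=i\right\} \tag{2.2}$$

The conditional expectation is defined through the transition matrices, so it makes sense for every $i$.

Each $\phi_i(t,\cdot)$ is the Laplace transform of a positive measure on $[-1,1]$. With $h=\lambda-1$, the bound $|f_s|\leqslant1$ gives

$$M(t,\lambda;z)=\int_{-1}^1e^{hxz}\,\kappa_{t,\lambda}(dx) \tag{2.3}$$

where $\kappa_{t,\lambda}$ is a matrix of positive measures, each row having total mass one. Regard $\phi$ as a row vector. The Markov property and the convergence of $Y^{(t)}$ give, respectively,

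$$\phi(\lambda t,\lambda z)=\phi(t,z)\,M(t,\lambda;z),\qquad \phi(t,z)\mathbf 1=\Phi(z) \tag{2.4}$$

These are the only properties of the chain that we shall use. In particular, we have no regularity in $t$.

For $m\geqslant0$, let $F_m(t)$ be the space of entire functions $\phi(t,z)p(z)$, where $p$ is a column of real polynomials of degree at most $m$. Put $F_{-1}(t)=\{0\}$. Then

$$\Phi\in F_0(t),\qquad F_m(t)+zF_m(t)\subset F_{m+1}(t),\qquad \dim F_m(t)\leqslant n(m+1) \tag{2.5}$$

**Lemma 2.1.** Let $\Psi$ be entire, $t>0$, and $m\geqslant 0$. Suppose that there are numbers $\lambda_k>1$ with $\lambda_k\to1$, and columns $p_k$ of real polynomials of degree at most $m$ with uniformly bounded coefficients, such that

$$\Psi(z)=\phi(\lambda_kt,z)\,p_k(z)\qquad\text{for all }k \tag{2.6}$$

Then there is a finite $\mathbb R^n$-valued measure $\kappa$ on $[-1,1]$ such that, for every $j\geqslant0$,

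$$z^j\Psi^{(j)}(z)-z^{m+j}\phi(t,z)\int x^j\kappa(dx)\ \in\ F_{m+j-1}(t) \tag{2.7}$$

In particular, $z^j\Psi^{(j)}\in F_{m+j}(t)$.

*Proof.* Write $h_k=\lambda_k-1$. By (2.4) and (2.6),

$$\Psi(\lambda_kz)=\phi(t,z)\,M(t,\lambda_k;z)\,p_k(\lambda_kz) \tag{2.8}$$

Let $c_k$ be the coefficient of $z^m$ in $p_k(\lambda_kz)$, and put $\kappa_k=\kappa_{t,\lambda_k}c_k$. These vector measures have bounded total variation. Passing to a subsequence, we may assume that they converge weakly to some $\kappa$.

We prove (2.7) by induction on $j$. Expand the exponential in (2.3) to order $j$. The right-hand side of (2.8) becomes

$$\frac{h_k^j}{j!}\,z^{m+j}\phi(t,z)\int x^j\kappa_k(dx)+\big[\text{an element of }F_{m+j-1}(t)\big]+O(h_k^{j+1})$$

locally uniformly in $z$. By Taylor's formula, the left-hand side is

$$\sum_{l=0}^j\frac{h_k^l}{l!}\,z^l\Psi^{(l)}(z)+O(h_k^{j+1})$$

The terms with $l<j$ lie in $F_{m+j-1}(t)$ by the induction hypothesis. Dividing by $h_k^j/j!$, we find that

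$$z^j\Psi^{(j)}(z)-z^{m+j}\phi(t,z)\int x^j\kappa_k(dx)$$

differs by $O(h_k)$ from an element of $F_{m+j-1}(t)$. A finite-dimensional space is closed under locally uniform convergence, and (2.7) follows. ∎

*Proof of (1.6).* By (2.4), the lemma applies to $\Psi=\Phi$ with $t=1$, $m=0$, and $p_k=\mathbf 1$. Hence $z^j\Phi^{(j)}=\phi(1,z)r_j(z)$, where $r_j$ is a column of polynomials of degree at most $j$.

Let $d=n(n+1)/2$. We look for scalar polynomials $q_0,\dots,q_n$, with $\deg q_j\leqslant d-j$, such that $\sum_jq_jr_j=0$. This is a homogeneous linear system with $n(d+1)$ equations and

$$(n+1)(d+1)-d=n(d+1)+1$$

unknowns. It has a nonzero solution, and $a_j=z^jq_j$ gives (1.6). ∎

**Remark.** The last step is the usual dimension count from the theory of $D$-finite functions (see Ref. 15). It does not locate the singularities of $\mu$. For that we need the leading term in (2.7), at many different times.

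## 3. THE DIFFERENTIAL SYSTEM SATISFIED BY A LIMIT LAW

In this section we complete the proof of Theorem 1.1. The spaces $F_m(t)$ may vary with $t$ in an irregular way, so we work with the part that is common to most times. The passage to graded spaces is modeled on the description of regular holonomic systems by good filtrations.$^{(13)}$ No result of that theory is needed.

Let $Q_m(t)=F_m(t)/F_{m-1}(t)$. Multiplication by $z$ maps $Q_m(t)$ onto $Q_{m+1}(t)$. The dimensions are finite, so this map is bijective for all $m$ beyond some $m_0(t)$. Choose an integer $m_0$ for which the set

$$\mathcal T=\{t>0:\ m_0(t)\leqslant m_0\}$$

is uncountable. We say that a property holds for *most* $t$ if it holds for all but countably many $t\in\mathcal T$. Define

$$N_m=\{\Psi:\ \Psi\in F_m(t)\text{ for most }t\} \tag{3.1}$$

This is a linear space, and any finite subset of it lies in a single $F_m(t)$. Hence, by (2.5),

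$$\Phi\in N_0,\qquad N_m+zN_m\subset N_{m+1},\qquad\dim N_m\leqslant n(m+1) \tag{3.2}$$

We write $\theta=z\,d/dz$.

**Lemma 3.1.** If $\Psi\in N_m$, then the hypothesis of Lemma 2.1 holds for most $t$. Consequently $\theta N_m\subset N_{m+1}$.

*Proof.* For a positive integer $B$, let $\mathcal T_B$ be the set of $t\in\mathcal T$ for which $\Psi=\phi(t,\cdot)p$ with $\deg p\leqslant m$ and all coefficients of $p$ bounded by $B$. Most $t$ lie in some $\mathcal T_B$.

A set of real numbers has only countably many points that are isolated from the right. So most $t$ are limits of a strictly decreasing sequence in a single $\mathcal T_B$. This is the hypothesis of Lemma 2.1. The case $j=1$ of that lemma gives the second assertion. ∎

Put $\Gamma_m=N_m/N_{m-1}$. Both $z$ and $\theta$ induce maps $\Gamma_m\to\Gamma_{m+1}$. The induced maps commute, because $\theta z-z\theta=z$ maps $N_m$ into $N_{m+1}$, which is zero in $\Gamma_{m+2}$.

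**Lemma 3.2.** For all large $m$, the map $z:\Gamma_m\to\Gamma_{m+1}$ is bijective and $1\leqslant\dim\Gamma_m\leqslant n$. Moreover, the operator $T=z^{-1}\theta$ on $\Gamma_m$ is diagonalizable, with eigenvalues in $[-1,1]$.

*Proof.* Let $m\geqslant m_0$, and suppose that $\Psi\in N_m$ and $z\Psi\in N_m$. For most $t$, the class of $\Psi$ in $Q_m(t)$ is annihilated by $z$, and is therefore zero. Thus $\Psi\in N_{m-1}$, and $z:\Gamma_m\to\Gamma_{m+1}$ is injective.

It follows that $\dim\Gamma_m$ is nondecreasing for $m\geqslant m_0$. By (3.2),

$$\sum_{l=0}^m\dim\Gamma_l\leqslant n(m+1)$$

so $\dim\Gamma_m$ is eventually a constant not exceeding $n$. The constant is not zero, since the functions $z^l\Phi\in N_l$ are linearly independent. Fix $m\geqslant m_0$ so large that $z:\Gamma_l\to\Gamma_{l+1}$ is bijective for all $l\geqslant m$.

Let $\Psi\in N_m$ have class $\gamma\in\Gamma_m$. Since $z^j\Psi^{(j)}=\theta(\theta-1)\cdots(\theta-j+1)\Psi$, we have

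$$\text{class of }z^j\Psi^{(j)}\text{ in }\Gamma_{m+j}\ =\ \theta^j\gamma\ =\ z^jT^j\gamma \tag{3.3}$$

Fix a basis of $N_m$. Let $\mathcal T'$ be the set of $t\in\mathcal T$ such that $N_l\subset F_l(t)$ for every $l$, and such that Lemma 2.1 applies at $t$ to each element of the basis. The spaces $N_l$ are finite-dimensional, so Lemma 3.1 shows that most $t$ lie in $\mathcal T'$. For $t\in\mathcal T'$, inclusion induces linear maps $e_t:\Gamma_l\to Q_l(t)$ which commute with $z$.

Take $t\in\mathcal T'$ and an element $\Psi$ of the basis, with class $\gamma$. Let $\kappa$ be the measure given by Lemma 2.1. We combine (2.7) with (3.3), and use the injectivity of $z^j:Q_m(t)\to Q_{m+j}(t)$. This gives

$$e_t(T^j\gamma)=\text{class of }z^m\phi(t,z)\int x^j\kappa(dx)\text{ in }Q_m(t)$$

for all $j\geqslant0$. Hence, for any choice of norms and every real polynomial $q$,

$$\|e_t(q(T)\gamma)\|\leqslant C(t,\Psi)\max_{[-1,1]}|q| \tag{3.4}$$

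By the definition of $N_{m-1}$, the maps $e_t$, $t\in\mathcal T'$, have no common kernel in $\Gamma_m$. Since $\Gamma_m$ is finite-dimensional, finitely many of them already have no common kernel. The classes $\gamma$ of the basis elements span $\Gamma_m$. Therefore (3.4) yields

$$\|q(T)\|\leqslant C\max_{[-1,1]}|q| \tag{3.5}$$

with $C$ independent of $q$.

Apply (3.5) to the Taylor polynomials of $\cos\tau x$ and $\sin\tau x$. We find that $e^{i\tau T}$ is bounded uniformly in real $\tau$. So $T$ is diagonalizable and its eigenvalues are real. By (3.5) the powers $T^j$ are also bounded, so the eigenvalues lie in $[-1,1]$. ∎

*Proof of Theorem 1.1.* Part (3) was proven in Section 2.

(1) Take $m$ as in Lemma 3.2, and let $E$ be the set of eigenvalues of $T$. It is nonempty, lies in $[-1,1]$, and has at most $n$ points. Form a basis $\Psi_1,\dots,\Psi_k$ of $N_m$ from a basis of $N_{m-1}$ together with representatives of an eigenbasis of $T$.

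If $\Psi_i$ represents an eigenvector with eigenvalue $v_i$, then

$$\theta\Psi_i-v_iz\Psi_i\in N_m \tag{3.6}$$

If $\Psi_i\in N_{m-1}$, then both $\theta\Psi_i$ and $z\Psi_i$ lie in $N_m$, so (3.6) holds with any $v_i\in E$. Thus the row vector $\Psi=(\Psi_1,\dots,\Psi_k)$ satisfies

$$\theta\Psi-z\Psi V=\Psi A \tag{3.7}$$

with $V=\operatorname{diag}(v_i)$ and a real matrix $A$.

Each $\Psi_i$ lies in some $F_m(t)$. It is therefore the Laplace transform of a real distribution $\psi_i$ supported in $[-1,1]$. The transform of $[(v-y)\psi_i]'$ is $\theta\Psi_i-vz\Psi_i$, so (3.7) is the transform of (1.5). Finally $\Phi\in N_m$, which means that $\mu=\psi c$ for some $c$.

(2) Off $E$, Eq. (1.5) reads

$$\psi'=\psi\,(A+I)(V-y)^{-1} \tag{3.8}$$

On an interval free of singular points, distribution solutions of (3.8) are classical analytic solutions. The coefficient matrix has at most simple poles, located in $E$, and is $O(1/y)$ at infinity. So the solutions continue along every path in $\mathbb C\setminus E$ and have regular singularities (Ref. 4, Chapter 4). Since $\mu$ is a measure, its restriction to the finite set $E$ is a sum of atoms. ∎

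## 4. CONSTRUCTION OF LIMIT LAWS

In this section we prove Theorem 1.2 and Corollary 1.1. We must turn the arbitrary matrix $A$ into a generator. Taking primitives makes the diagonal of $A$ very negative. The off-diagonal entries are then absorbed into a chain with large rates and polynomial densities. The device of making a signed linear system stochastic by adding a large positive background is familiar from probabilistic automata.$^{(19)}$

**Lemma 4.1.** Let $w_1,\dots,w_r\in(0,1)$ and $\Lambda>0$. Consider states $L,R,1,\dots,r$, put $w_L=0$ and $w_R=1$, and let $W=\operatorname{diag}(w_i)$. There are a generator $G$ and a row vector $\rho$ of polynomials with the following properties:

(a) $[\rho\,(W-y)]'=\rho G$ and $\rho\mathbf 1=1$.

(b) $\rho\,(W-y)$ vanishes at $y=0$ and $y=1$.

(c) The entries of $\rho$ span the polynomials of degree at most two.

(d) All off-diagonal entries of $G$ are positive, and $G_{ji}>\Lambda$ for distinct $i,j\in\{1,\dots,r\}$.

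*Proof.* Let $u=y(1-y)$ and $\bar w=r^{-1}\sum_{i=1}^rw_i$. Put

$$\rho_L=1-y-(1-\bar w)u,\qquad\rho_R=y-\bar wu,\qquad\rho_i=u/r\quad(1\leqslant i\leqslant r)$$

Properties (b), (c), and $\rho\mathbf 1=1$ are immediate. For $1\leqslant i,j\leqslant r$, define

$$\begin{aligned}
&G_{LL}=G_{RR}=-1,\qquad G_{LR}=1-\bar w,\qquad G_{RL}=\bar w\\
&G_{Li}=w_i/r,\qquad G_{Ri}=(1-w_i)/r\\
&G_{jL}=2(1-\bar w)+\bar w^2,\qquad G_{jR}=2\bar w+(1-\bar w)^2\\
&G_{ji}=b_i/r+\Lambda-(3+r\Lambda)1_{\{i=j\}}
\end{aligned}$$

where $b_i=w_i(1-\bar w)+(1-w_i)\bar w$. Since $\sum_ib_i/r=2\bar w(1-\bar w)$, all row sums vanish. Property (d) is clear.

For every real $w$ we have

$$[(w-y)u]'=w(1-y)+(1-w)y-3u$$

Substituting $1-y=\rho_L+(1-\bar w)u$ and $y=\rho_R+\bar wu$, we obtain

$$\begin{aligned}
[-y\rho_L]'&=-\rho_L+\bar w\rho_R+[2(1-\bar w)+\bar w^2]u\\
[(1-y)\rho_R]'&=(1-\bar w)\rho_L-\rho_R+[2\bar w+(1-\bar w)^2]u\\
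[(w_i-y)\rho_i]'&=r^{-1}\big[w_i\rho_L+(1-w_i)\rho_R+(b_i-3)u\big]
\end{aligned}$$

These are the components of the equation in (a). ∎

*Proof of Theorem 1.2.* An affine change of $y$ preserves the form of (1.5), so we may take $J=(0,1)$. Write $\nu=\psi c$, where $\psi$ has $k$ components. By (3.8), a compactly supported solution of (1.5) vanishes outside $[\min v_i,\max v_i]$. Hence $\psi$ is supported in $J$.

*Step 1: Primitives.* Let $g_l$ be the $l$th primitive of $\psi$ which vanishes to the left of the support. Integrating (1.5) repeatedly gives

$$g_l\,(V-y)=g_{l+1}(A-l),\qquad[g_l\,(V-y)]'=g_l\,(A-l) \tag{4.1}$$

for all $l\geqslant0$. Take $K$ so large that $g_{K-1}$ is continuously differentiable. Put

$$g=(g_{K-1},g_K,g_{K+1}),\qquad B=\operatorname{diag}(A-K+1,\ A-K,\ A-K-1)$$

Let $r=3k$, and let $w_1,\dots,w_r$ be the list $v_1,\dots,v_k$ written three times.

Apply Lemma 4.1 with $\Lambda$ larger than the absolute values of all entries of $A$. The resulting $G$ does not depend on $K$. Extend $g$ by zero components at $L$ and $R$. Extend $B$ by $B_{LL}=B_{RR}=-2$, with zeros in the other new positions. For all large $K$ we then have

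$$|B_{ij}|<G_{ij}\quad(i\neq j),\qquad B_{ii}<G_{ii} \tag{4.2}$$

where $i$ and $j$ now range over all $r+2$ states.

On $[0,1]$ put $\chi(y)=g(y)-y\,g(1)$. This vector vanishes at $y=0$ and $y=1$. By (4.1), the entries of $[\chi(W-y)]'-\chi B$ are polynomials of degree at most one. By Lemma 4.1(c), there is therefore a constant matrix $C$ such that

$$[\chi\,(W-y)]'=\chi B+\rho C \tag{4.3}$$

Let $\mathcal W$ be the span of the entries of $\rho$ and $\chi$. It contains the entries of $g$. The first identity in (4.1) expresses $y\,g_l$ through $g_l$ and $g_{l+1}$. With $x=x_K=g_Kc$ and $x'=g_{K-1}c$, it follows that

$$(1-y)x,\qquad yx,\qquad[y(1-y)x]'\quad\in\ \mathcal W \tag{4.4}$$

*Step 2: Doubling the states.* Consider the states $(i,\sigma)$, $\sigma=\pm1$. Let $\hat W$ be diagonal, with entry $w_i$ at $(i,\sigma)$. For small $\eta>0$, define

$$\hat\rho_{(i,\sigma)}=\tfrac12(\rho_i+\sigma\eta\chi_i),\qquad\hat G_{(i,\tau),(j,\sigma)}=\tfrac12\big(G_{ij}+\sigma\tau B_{ij}+\sigma\eta C_{ij}\big) \tag{4.5}$$

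The rows of $\hat G$ sum to zero. By (4.2), all its off-diagonal entries are positive when $\eta$ is small. Summing first over $\tau$, and using Lemma 4.1(a) and (4.3), we get

$$[\hat\rho\,(\hat W-y)]'=\hat\rho\,\hat G,\qquad\hat\rho\mathbf 1=1 \tag{4.6}$$

The entries of $\hat\rho$ span $\mathcal W$, and $\hat\rho\,(\hat W-y)$ vanishes at both ends of $[0,1]$.

*Step 3: Perturbation.* Let $e_L$ and $e_R$ be the coordinate row vectors of the states $(L,+1)$ and $(R,+1)$. Put

$$\tilde\rho=\hat\rho+\delta(1-y)x\,e_L+\delta\,yx\,e_R$$

By (4.4), there are a constant matrix $D$ and a constant column $d$, both independent of $\delta$, such that

$$\tilde\rho=\hat\rho\,(I+\delta D),\qquad[y(1-y)x]'=\hat\rho\,d$$

Since $w_L=0$ and $w_R=1$, we have

$$\tilde\rho\,(\hat W-y)=\hat\rho\,(\hat W-y)+\delta\,y(1-y)x\,(e_R-e_L) \tag{4.7}$$

Differentiating and using (4.6), we obtain, for small $\delta$,

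$$[\tilde\rho\,(\hat W-y)]'=\tilde\rho\,\tilde G,\qquad\tilde G=(I+\delta D)^{-1}\big[\hat G+\delta\,d\,(e_R-e_L)\big] \tag{4.8}$$

We have $\tilde G\mathbf 1=0$, and $\tilde G\to\hat G$ as $\delta\to0$. Hence for small $\delta>0$ the matrix $\tilde G$ is a generator with positive off-diagonal entries.

By (4.7), $\tilde\rho\,(\hat W-y)$ vanishes at $y=0$ and $y=1$. So $\tilde\rho$, extended by zero, satisfies (4.8) on the whole line. Its moment vectors therefore obey (1.4) with $\tilde G$ and $\hat W$.

Since $\tilde G$ is irreducible, the zeroth moment vector is the invariant distribution of $\tilde G$ multiplied by $1+\delta\int_0^1x\,dy$. This factor is positive for small $\delta$. Thus $\tilde\rho\mathbf 1=1+\delta x$, after normalization, has the same moments as the limit law of the chain $I+\tilde G/t$ with observable $f(i,\sigma)=w_i$. Finite signed measures on $[0,1]$ are determined by their moments, and the theorem follows. ∎

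*Proof of Corollary 1.1.* Direct sums of systems (1.5) show that the Okubo distributions form a linear space. If $\psi$ solves (1.5), then $\psi'$ solves it with $A+I$ in place of $A$. So this space is closed under differentiation. By Theorem 1.1 it contains all limit laws.

Conversely, let $\nu$ be an Okubo distribution. On $J$, the $K$th derivative of the law (1.7) is a positive multiple of $\nu$. Hence $\nu$ differs from a multiple of this derivative by a distribution supported at the two ends of $J$. Such a distribution is a finite combination of point masses and their derivatives. Point masses are limit laws, as one sees by taking $f$ constant. This proves the first assertion.

The second assertion follows by applying Theorem 1.2 to a limit law $\nu$. ∎

## APPENDIX

This appendix contains the four-state example and the proof of Theorem 1.3. The obstruction we use is the analog of one for phase-type distributions, whose Laplace transforms cannot have a nonreal pole of maximal real part.$^{(16)}$

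The states are $0,1,2,3$, and $f$ is the indicator of state $0$. For $j=1,2,3$, put

$$c_j(s)=2+\cos(s+2\pi j/3)$$

Let $G(s)$ be the generator whose only nonzero off-diagonal entries are

$$G_{0j}(s)=\frac{2}{27}\,c_j(s)^2,\qquad G_{j0}(s)=1-\frac{c_j'(s)}{c_j(s)} \tag{A1}$$

We shall use the identity

$$\sum_{j=1}^3c_j(s)\,c_j(s+x)=12+\tfrac32\cos x \tag{A2}$$

Taking $x=0$ shows that state $0$ is left at rate one. Since $|c_j'/c_j|\leqslant1/\sqrt3$, the other exit rates lie in $(0,2)$. Thus we may define a chain, with any initial distribution, by $P(1)=I$ and

$$P(t)=I+G(\log t)/t,\qquad t\geqslant2 \tag{A3}$$

**Lemma A.1.** The sample means of the chain (A3) converge in distribution to a law $\mu$ on $(0,1]$. Its Mellin transform $\mathcal M(p)=\int y^p\mu(dy)$ satisfies

$$\mathcal M(p)=\big[1+\hat H(p)\big]\,\mathcal M(p+1),\qquad\operatorname{Re}p\geqslant0 \tag{A4}$$

where

$$\hat H(p)=\frac{8}{9(p+1)}+\frac{p+1}{9[(p+1)^2+1]} \tag{A5}$$

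*Proof.* Let $\zeta_s$ be a continuous-time chain with generator $G(s)$, and put $Z_s=f(\zeta_s)$. Each stay of $Z$ at the value $1$ is exponential with mean one. By (A1) and (A2), a stay at the value $0$ which begins at time $s$ lasts longer than $x$ with probability

$$\sum_{j=1}^3\frac2{27}\,c_j(s)^2\,e^{-x}\,\frac{c_j(s+x)}{c_j(s)}=e^{-x}\,\frac{8+\cos x}{9}\equiv H(x) \tag{A6}$$

This does not depend on $s$. Hence, after its first visit to $1$, the process $Z$ is an alternating renewal process. Its cycles have a density and a finite mean. By the convergence theorem for regenerative processes (Ref. 1, Chapter VI), the shifted process $Z_{s+\cdot}$ converges in total variation on bounded intervals, as $s\to+\infty$, to the stationary version $\bar Z$. This holds for every starting time and state.

The transition matrix of $\zeta$ from time $\log(t-1)$ to time $\log t$ is $P(t)+O(t^{-2})$. So if we start $\zeta$ at time $\log t_0$ in the state $X^{(t_0)}$, we can arrange that $X^{(t)}=\zeta_{\log t}$ for all $t\geqslant t_0$, except on an event of probability $O(1/t_0)$.

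The expected number of jumps of $\zeta$ before time $\log t$ is $O(\log t)$. Outside the exceptional event, $Y^{(t)}$ therefore differs from

$$\int_0^{\log(t/t_0)}e^{-x}Z_{\log t-x}\,dx$$

by a quantity tending to zero in probability. Letting $t\to+\infty$ and then $t_0\to+\infty$, we find that $Y^{(t)}$ converges in distribution to $\bar Y_0$, where

$$\bar Y_s=\int_0^\infty e^{-x}\bar Z_{s-x}\,dx>0$$

Now $d\bar Y_s/ds=\bar Z_s-\bar Y_s$. Since $E\{\bar Y_s^{p+1}\}$ is constant in $s$, we get

$$E\{\bar Y_0^p\bar Z_0\}=\mathcal M(p+1) \tag{A7}$$

On the event $\bar Z_0=0$, let $-x$ be the time of the last jump from $1$ to $0$. Then $\bar Y_0=e^{-x}\bar Y_{-x}$. Such jumps occur with intensity $\bar Z$, and the stay that follows is independent of the past and has tail $H$. Hence

$$E\{\bar Y_0^p(1-\bar Z_0)\}=E\{\bar Y_0^p\bar Z_0\}\int_0^\infty e^{-px}H(x)\,dx \tag{A8}$$

The integral equals (A5). Adding (A7) and (A8) gives (A4). ∎

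*Proof of Theorem 1.3.* The moments (1.8) follow from (A4) with $p=0,\dots,k-1$.

Equation (A4) continues $\mathcal M$ analytically to $\operatorname{Re}p>-1$, and then meromorphically to $\operatorname{Re}p>-2$. The Laplace transform of a positive measure is singular at its abscissa of convergence (Ref. 20, Chapter II, Section 5). Therefore

$$\int y^p\mu(dy)<+\infty\qquad\text{for real }p>-1 \tag{A9}$$

We claim that $\mathcal M$ has a pole at $p=-1+i$. Since $\hat H$ has a pole there, it suffices to show that $\mathcal M(i)\neq0$. On $\operatorname{Re}p\geqslant0$ we have $|\hat H(p)|\leqslant\hat H(0)=17/18$. So if $\mathcal M(i)=0$, then (A4) gives $\mathcal M(i+k)=0$ for every integer $k\geqslant0$. The nonzero complex measure $y^i\mu(dy)$ would then have all its moments equal to zero. This is impossible, and the claim follows.

Suppose now that $\mu$ is the law of (1.2) for some $G$, $\pi$, and $V$. Discarding states, we may assume that all $\pi_j>0$. The chain $\xi$ stays in any given state for an arbitrarily long time with positive probability. So every $v_j$ lies in the support of $\mu$, and in particular $v_j\geqslant0$.

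Split the states into $I_0=\{j:v_j=0\}$ and $I_+=\{j:v_j>0\}$. The set $I_+$ is nonempty because $Y>0$. The set $I_0$ is nonempty because otherwise $\mathcal M$ would be entire. We use the subscripts $0$ and $+$ for the corresponding blocks.

Let $R_j(p)=E\{Y^p;\ \xi_0=j\}$, so that $\mathcal M=R\mathbf 1$. By (A9), the row vector $R$ is analytic in $\operatorname{Re}p>-1$. Testing (1.3) against $y^p$ gives, for $\operatorname{Re}p>1$,

$$R(p)(p-G)=p\,R(p-1)V \tag{A10}$$

The $I_+$ components of (A10) read

$$R_+(p-1)=p^{-1}\,[R(p)(p-G)]_+\,V_+^{-1}$$

The right-hand side is analytic in $\operatorname{Re}p>-1$. This includes the point $p=0$, because $R(0)G=\pi G=0$. Hence $R_+$ continues analytically to $\operatorname{Re}p>-2$.

The $I_0$ components of (A10) read

$$R_0(p)(p-G_{00})=R_+(p)\,G_{+0}$$

Thus every pole of $\mathcal M$ in $\operatorname{Re}p>-2$ is an eigenvalue of $G_{00}$. In particular, $-1+i$ is an eigenvalue.

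The off-diagonal entries of $G_{00}$ are nonnegative. By the Perron–Frobenius theorem, $G_{00}$ has a real eigenvalue $\lambda$ such that every other eigenvalue has real part strictly less than $\lambda$. It follows that $\lambda>-1$.

The probability that $\xi$ stays in $I_0$ during $[-s,0]$ is

$$\pi_0\,e^{sG_{00}}\mathbf 1\geqslant\big(\min_j\pi_j\big)\,e^{\lambda s}$$

and on this event $Y\leqslant e^{-s}$. Choose $p$ with $-1<p<\min(\lambda,0)$. Then

$$E\{Y^p\}\geqslant\big(\min_j\pi_j\big)\,e^{(\lambda-p)s}$$

for every $s>0$. Letting $s\to+\infty$ contradicts (A9). Hence $\mu$ is not a stick-breaking law. ∎
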